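\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[titletoc,title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}ar}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nb}{\bar{\nu}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The value of proportional reinsurance to a monotone mean-variance insurer in the Cram\'er-Lundberg model}
\author{Claude}
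\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we ask how much an insurer with monotone mean-variance (MMV) preference would pay for access to dynamic proportional reinsurance. The known explicit solutions do not answer this question, because they also let the insurer acquire unlimited new business. We keep the retention level in $[0,1]$ and study the gain $G(T)$ of optimal reinsurance over no reinsurance as the horizon, or equivalently the portfolio size, $T$ grows. Under the classical mean-variance criterion the gain is linear in $T$. Under MMV it tends to zero, without any normalization, if and only if the claim tail is $o(z^{-3})$. For non-arithmetic claims with tail $O(z^{-5})$ it is asymptotic to a multiple of $(\log T)/T$, and the multiple does not depend on the risk aversion. For regularly varying tails of index $\alpha\in(2,5)$ we obtain the exact asymptotics with an explicit constant. Together these results cover all Pareto laws with finite variance, with phase transitions at $\alpha=3$ and $\alpha=5$.
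\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of \cite{markowitz} ranks a terminal wealth $X$ by
\[
U_\theta(X)=\E X-\frac{\theta}{2}\Var X,
\]
where $\theta>0$ is the risk aversion. \cite{zhouli} solved the continuous-time portfolio problem for it, and \cite{bauerle} brought it to dynamic proportional reinsurance in the Cram\'er-Lundberg model. \cite{baizhang} added investment and found identical solutions for that model and for a diffusion model.

The functional $U_\theta$ may prefer less wealth to more. \cite{mmrt} therefore replaced it by its smallest monotone majorant $V_\theta$, the monotone mean-variance (MMV) preference. Much of the later work compares the optima of the two criteria. They agree in the factor model of \cite{trybula}, and more generally for continuous prices, see \cite{strubli} and \cite{dustrub}. \cite{lgt} solved the MMV investment and reinsurance problem in the Cram\'er-Lundberg model. They found the MV efficient frontier again, and a value that depends on the claims only through two moments. \cite{shixu} extended the agreement to random coefficients and cone constraints. \cite{cerny} developed a semimartingale theory, and \cite{crs} solved the MMV portfolio problem for general independent returns.

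The explicit solutions in these papers rely on the strategies forming a cone. In insurance this means that the retention level $u$ ranges over $[0,\infty)$, where $u>1$ stands for new business. Without investment, and in the notation of Section 2, the optimal value in \cite{lgt} is
\begin{equation}\label{eq:uncapped}
x_0+(\kappa-\kappa_r)\mu_0T+\frac{1}{2\theta}\big(e^{m^2T/\sigma^2}-1\big),
\end{equation}
and the optimal initial retention is $me^{m^2T/\sigma^2}/(\theta\sigma^2)$. The premium income of the insurer's own portfolio is only linear in $T$. So for large $T$, formula \eqref{eq:uncapped} prices the right to take on the risks of others. It leaves open what the right to \emph{cede} risk is worth.

To answer this we require $0\le u\le1$ and study
\[
G(T)=\sup_{0\le u\le 1}V_\theta(X^u(T))-V_\theta(X^1(T)).
\]
Since $V_\theta$ is cash additive, $G(T)$ is the largest fee that the insurer would pay for access to the reinsurance market. The bound on $u$ destroys the homogeneity behind \eqref{eq:uncapped}, and we do not solve the problem in closed form. We expand instead around the strategy $u\equiv1$.

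The nearest asymptotic results that we know of are static. \cite{kls} study risk premia in growing pools, and \cite{bolviken} study one-period reinsurance of large portfolios under other criteria. We are not aware of earlier work on $G(T)$. Our results are the following, where $\nb(z)$ is the rate of claims larger than $z$.
\begin{itemize}
\item Assuming only a finite claim variance, $G(T)\to0$ if and only if $z^3\nb(z)\to0$ (Theorem \ref{thm:crit}). The corresponding MV gain is $\theta\sigma^2T/2-o(T)$. Thus the two criteria share an optimal value but disagree completely on what reinsurance is worth. When $z^3\nb(z)\to0$, MV-optimal reinsurance asymptotically does no more than give away the wealth above a target (Corollary \ref{cor:disposal}).
\item If the claims are non-arithmetic and $\nb(z)=O(z^{-5})$, then $G(T)\sim A\log T/(2\sigma^2T)$, where $A\in(0,\infty)$ does not depend on $\theta$ (Theorem \ref{thm:light}).
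\item If $\nb$ is regularly varying with index $-\alpha$ and $2<\alpha<5$, then $G(T)$ is asymptotic to an explicit multiple of $K^3\nb(K)$, where $K$ is the safety margin of an insurer without reinsurance (Theorem \ref{thm:heavy}). The multiple is the value of a deterministic control problem.
\item The optimal value falls short of the largest attainable mean by about $\sigma\sqrt{T\log T}$ when the tail index exceeds $3$. For an index below $3$ it falls short by more, so two moments of the claims no longer determine it (Corollary \ref{cor:value}).
\end{itemize}

Section 2 describes the model. Section 3 rewrites $G(T)$ through an auxiliary shortfall problem. Sections 4, 5 and 6 each prove one of the three theorems, and Section 7 works out the case of Pareto claims. Estimates that concern only the uncontrolled claim process are proved in two appendices.

\section{Model setup}

\subsection{The two criteria}

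For $X\in L^2(P)$, the MMV preference is
\[
V_\theta(X)=\min\Big\{\E[YX]+\frac{1}{2\theta}(\E Y^2-1):\ Y\in L^2(P),\ Y\ge0,\ \E Y=1\Big\}.
\]
We use the known representations (see \citealp{cerny})
\begin{equation}\label{eq:rep}
V_\theta(X)=\max_{b\in\R}\Big\{b-\frac\theta2\E(b-X)_+^2\Big\}-\frac1{2\theta},\qquad
U_\theta(X)=\max_{b\in\R}\Big\{b-\frac\theta2\E(b-X)^2\Big\}-\frac1{2\theta}.
\end{equation}
The first maximum is attained at the target $b$ that solves $\theta\E(b-X)_+=1$.

\subsection{The insurance market}

Claims arrive according to a Poisson random measure $N(dt,dz)$ with intensity $dt\,\nu(dz)$, and the filtration is the augmented natural one. Here $\nu$ is a finite nonzero measure on $(0,\infty)$, and
\[
\nb(z)=\nu((z,\infty)),\qquad \mu_0=\int z\,\nu(dz),\qquad \sigma^2=\int z^2\nu(dz)<\infty .
\]
The centered claim process is $M_t=\int_0^t\int z\,N(dr,dz)-\mu_0t$. The insurer and the reinsurer have safety loadings $0<\kappa\le\kappa_r$, and we put $m=\kappa_r\mu_0$. As in the no-investment case of \cite{lgt}, there is no stock and no interest. Multiplying $\nu$ by a constant then has the same effect as multiplying $T$ by it, so $T$ can also be read as the size of the portfolio.

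A strategy is a predictable process $u$ with values in $[0,1]$, and $q=1-u$ is the ceded proportion. With $\bar x_T=x_0+\kappa\mu_0T$, the terminal wealth is
\[
X^u(T)=\bar x_T-M_T-\Delta^q_T,\qquad \Delta^q_t=\int_0^tq_r\,(m\,dr-dM_r).
\]

\begin{problem}
Find the behavior as $T\to\infty$ of
\[
\Phi(T)=\sup_uV_\theta(X^u(T))\qquad\text{and}\qquad G(T)=\Phi(T)-V_\theta(X^1(T)).
\]
\end{problem}

The MV version is easy, and we record it for comparison. Its first assertion is a routine counterpart of the agreement results quoted in the introduction.

\begin{proposition}\label{prop:mv}
We have $\sup_uU_\theta(X^u(T))=\Phi(T)$ and $\Phi(T)-U_\theta(X^1(T))=\theta\sigma^2T/2-o(T)$.
\end{proposition}

\begin{proof}
Up to an additive constant, $X^u(T)$ is the terminal value of $\Pi_t=\int_0^tu_r(m\,dr-dM_r)$, which has no upward jumps. For $b\ge0$, switch to $u=0$ when $\Pi$ first reaches $b$. The new terminal value $\widetilde\Pi_T$ satisfies $(b-\widetilde\Pi_T)^2\le(b-\Pi_T)_+^2$. Targets $b<0$ give less in \eqref{eq:rep} than $U_\theta(0)=0$. Since $U_\theta\le V_\theta$, the two suprema agree.

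The family $(M_T^2/T)_{T\ge1}$ is uniformly integrable, so $\E(M_T-\eps T)_+^2=o(T)$ for each $\eps>0$. Taking $b=\bar x_T-\eps T$ in \eqref{eq:rep} gives $\bar x_T\ge\Phi(T)\ge\bar x_T-\eps T-o(T)$. Finally, $U_\theta(X^1(T))=\bar x_T-\theta\sigma^2T/2$.
\end{proof}

Throughout, $c$ and $C$ are positive constants that do not depend on $T$ and may change from line to line. Inequalities involving $T$ are meant for large $T$.

\section{Auxiliary shortfall problem}

For $s\ge0$ and $y\in\R$ define
\[
h(s,y)=\E(M_s-y)_+,\qquad w(s,y)=\E(M_s-y)_+^2,\qquad v(s,y)=\inf_q\E(M_s+\Delta_s^q-y)_+^2,
\]
and let $D=w-v\ge0$. None of these functions depends on $\theta$. The \emph{safety margin} $K=K_T$ is the unique solution of
\[
\theta h(T,K)=1,
\]
so that $\bar x_T-K$ is the target of an insurer without reinsurance. Put $\xi=M_T-K$ and
\[
F(k)=k+\frac\theta2\big(w(T,K+k)-w(T,K)\big).
\]
The function $F$ is convex, with $F'(k)=1-\theta h(T,K+k)$ and $F(0)=F'(0)=0$.

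On Lipschitz functions $\varphi$ we use the commuting operators
\[
\cP_s\varphi(y)=\E\varphi(y-M_s),\qquad
\cL\varphi(y)=\int z\,[\varphi(y-z)-\varphi(y)]\,\nu(dz)-m\varphi(y).
\]
The next lemma is the usual integration by parts for Poisson measures.

\begin{lemma}\label{lem:ibp}
For Lipschitz $\varphi$, $t>0$ and every strategy,
\begin{align}
-\E[\varphi(y-M_t)\Delta_t^q]&=\E\int_0^tq_r\,(\cP_{t-r}\cL\varphi)(y-M_r)\,dr,\label{eq:ibp}\\
\cP_t\cL\varphi(y)&=\E\big[(M_t/t-m)\,\varphi(y-M_t)\big].\label{eq:exch}
\end{align}
\end{lemma}

\begin{proof}
The process $Z_r=\cP_{t-r}\varphi(y-M_r)$ is a square-integrable martingale. The process $\Delta^q=(m+\mu_0)\int q\,dr-\iint qz\,N(dr,dz)$ is adapted and has square-integrable total variation. Hence $\E[Z_t\Delta^q_t]=\E\int_0^tZ_r\,d\Delta^q_r$. At a claim of size $z$ we have $Z_r=\cP_{t-r}\varphi(y-M_{r-}-z)$, so the compensation formula gives \eqref{eq:ibp}. Taking $q\equiv1$ gives \eqref{eq:exch}.
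\end{proof}

For $\varphi(y)=(-y)_+$ we write $\gamma(s,y)=\cP_s\cL\varphi(y)$. By \eqref{eq:exch},
\begin{equation}\label{eq:gamma}
\gamma(s,y)=\E\big[(M_s/s-m)(M_s-y)_+\big]=\frac{w(s,y)+(y-ms)h(s,y)}{s}.
\end{equation}
This is the marginal benefit of ceding risk when the remaining time is $s$ and the current margin is $y$. Only the rare event $\{M_s>ms\}$ contributes positively to it. We set
\[
\gamma_t=\gamma(T-t,K-M_t),\qquad \Gamma(T)=\E\int_0^T(\gamma_t)_+\,dt,\qquad B(x,d)=(x+d)_+^2-x_+^2-2x_+d\ge0 .
\]

\begin{lemma}\label{lem:G}
Let
\begin{equation}\label{eq:J}
J(q,k)=-2\E[\xi_+\Delta_T^q]-\E B(\xi,\Delta^q_T-k)=2\E\int_0^Tq_t\gamma_t\,dt-\E B(\xi,\Delta^q_T-k).
\end{equation}
Then
\begin{equation}\label{eq:G}
G(T)=\frac\theta2\sup_{q,k}J(q,k),\qquad \frac\theta2\sup_qJ(q,k)=\frac\theta2D(T,K+k)-F(k).
\end{equation}
In particular $\frac\theta2D(T,K)\le G(T)\le\theta\,\Gamma(T)$. Moreover, for all $t$ and $y$,
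\begin{equation}\label{eq:lin}
D(t,y)\le2\int_0^t\E\,\gamma(s,y-M_{t-s})_+\,ds .
\end{equation}
\end{lemma}

\begin{proof}
The two expressions in \eqref{eq:J} agree by \eqref{eq:ibp}. Since $\theta\E\xi_+=1$, we have
\[
J(q,k)=w(T,K)-\E(\xi+\Delta_T^q-k)_+^2-2k/\theta .
\]
So \eqref{eq:G} is \eqref{eq:rep} with $b=\bar x_T-K-k$. Inequality \eqref{eq:lin} follows from $B(M_t-y,\Delta_t^q)\ge0$ and \eqref{eq:ibp}.
\end{proof}

\begin{lemma}\label{lem:tail}
\begin{itemize}
\item[(a)] If $j\in\{2,3\}$ and $x\ge\max(1,ms/2)$, then
\[
s^{-1}\E[M_s^j;M_s>x]\le C\int_{z>x/9}z^j\nu(dz)+Cx^{j-10}.
\]
\item[(b)] We have $\gamma\le\sigma^2$, and $\gamma(s,y)\le0$ for $y\le-\sigma^2/m$. If $y\ge-\sigma^2/m$ and $x=\max(y,ms/2)\ge1$, then
\[
\gamma(s,y)\le C\int_{z>x/9}z^2\nu(dz)+Cx^{-8}-\frac m2h(s,y).
\]
\item[(c)] $K_T$ is continuous in $T$, $K_T=o(T)$, and $K_T\ge c\sqrt{T\log T}$.
\item[(d)] If $\nb(z)=O(z^{-\alpha})$ for some $\alpha>2$, then $\sup_{t\le T}P(|M_t|>K/2)=O(T^{-c})$.
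\end{itemize}
\end{lemma}

\begin{proof}
(a) We use the Fuk--Nagaev truncation. Bennett's inequality for the claims of size at most $x/9$ gives
\[
P(M_s>x)\le s\nb(x/9)+(9e\sigma^2s/x^2)^9\le s\nb(x/9)+Csx^{-10}.
\]
The same bound holds at all larger levels, and we integrate it.

(b) Since $h(s,\cdot)$ is $1$-Lipschitz, $\gamma=\cL h\le\sigma^2-mh$. Also $h\ge(-y)_+$, which proves the first two claims. Next,
\[
\gamma+\frac m2h=\E[(M_s/s-m/2)(M_s-y)_+].
\]
The integrand is positive only if $M_s>x$, and then it is at most $CM_s^2/s$. Now apply (a).

(c) The function $h$ is continuous and strictly decreasing in $y$, so $K_T$ is continuous. By uniform integrability, $h(T,\eps T)\le\E[M_T^2;M_T>\eps T]/(\eps T)\to0$, so $K=o(T)$. Split $[0,T]$ into $j=\lfloor(\log T)/5\rfloor$ equal parts. By the central limit theorem, each increment of $M$ exceeds $\sigma\sqrt{T/j}$ with probability at least $1/7$. Hence
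\[
h(T,\tfrac12\sigma\sqrt{jT})\ge\tfrac12\sigma\sqrt{jT}\,7^{-j}\to\infty,
\]
and $K\ge\frac12\sigma\sqrt{jT}$.

(d) Let $\ell=\sqrt{T/\log T}$. A claim above $\ell$ occurs with probability $O(T\ell^{-\alpha})=O(T^{-c})$, and the compensator of such claims is $O(T\ell^{1-\alpha})=o(K)$. By Bernstein's inequality and (c), the compensated sum of the other claims exceeds $K/4$ in absolute value with probability $O(T^{-c})$.
\end{proof}

\section{When the gain vanishes}

\begin{theorem}\label{thm:crit}
{\bf (vanishing criterion)} Let $\Lambda=\limsup_{z\to\infty}z^3\nb(z)\in[0,\infty]$. Then
\[
c\Lambda\le\limsup_{T\to\infty}G(T)\le\theta\limsup_{T\to\infty}\Gamma(T)\le C\Lambda .
\]
Thus $G(T)\to0$ if and only if $\nb(z)=o(z^{-3})$, and $G(T)=O(1)$ if and only if $\nb(z)=O(z^{-3})$.
\end{theorem}

Both directions use a lower bound that comes from a single large claim.

\begin{lemma}\label{lem:onejump}
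For $j\in\{1,2\}$ and all $s\le T$,
\[
\E(M_s-3K/2)_+^j\ge\frac s2\int_{z>4K}(z/2)^j\,\nu(dz).
\]
\end{lemma}

\begin{proof}
Since $T=o(K^2)$, we have $T\nb(4K)\to0$ and $T\int_{z>4K}z\,\nu(dz)=o(K)$. Subtract from $M_s$ the sum of the claims above $4K$. The remainder is independent of those claims. By Chebyshev's inequality it exceeds $-K/2$ with probability $1-o(1)$, uniformly in $s\le T$. Exactly one claim above $4K$ occurs, with size in $dz$, with probability $se^{-s\nb(4K)}\nu(dz)$. When both events occur, $M_s-3K/2\ge z-2K\ge z/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
\emph{Lower bound.} Let $s=K/(2m)$, which is less than $T$. Retain everything until time $T-s$. After that, cede everything if $|M_{T-s}|\le K/2$, and nothing otherwise. In the first case $M_T+\Delta_T^q=M_{T-s}+K/2\le K$, so there is no shortfall. By Lemma \ref{lem:onejump},
\[
D(T,K)\ge P(|M_{T-s}|\le K/2)\,w(s,3K/2)\ge cK^3\nb(4K).
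\]
By Lemma \ref{lem:tail}(c), $4K_T$ takes all large values. Lemma \ref{lem:G} gives $\limsup G(T)\ge c\Lambda$.

\emph{Upper bound.} Let $\Lambda<\eps<\infty$. Then $\int_{z>x}z^2\nu(dz)\le3\eps/x$ for large $x$, and Lemma \ref{lem:tail}(b) gives $\sup_y\gamma(s,y)_+=O(1/(1+s))$. By Lemma \ref{lem:tail}(d), the events $\{|M_t|>K/2\}$ therefore contribute $O(T^{-c}\log T)$ to $\Gamma(T)$.

It remains to integrate over $s\le T$ the supremum of $\gamma(s,y)_+$ for $y\in[K/2,3K/2]$. We use Lemma \ref{lem:tail}(b), in which the term $Cx^{-8}$ contributes $o(1)$. The range $s\le72K/m$ contributes at most $CK\cdot\eps/K=C\eps$.

For $s>72K/m$ we have $x/9>4K$. Here we must keep the negative term, or we would lose a factor $\log T$. Let $\eta=\int_{z>4K}z\,\nu(dz)$, so that $\eta\le3\eps/(4K)^2$. If $\eta=0$ there is nothing more to estimate. Otherwise we split at $a=\sqrt{3\eps/\eta}\ge4K$ and obtain
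\[
\int_{z>4K}z^2\nu(dz)\le a\eta+3\eps/a=2\sqrt{3\eps\eta}.
\]
Lemma \ref{lem:onejump} gives $h(s,y)\ge s\eta/4$. So this range contributes at most
\[
\int_0^\infty\big(C\sqrt{\eps\eta}-ms\eta/8\big)_+ds\le C\eps .
\]
The constants in front of $\eps$ do not depend on $\eps$, and we let $\eps\downarrow\Lambda$.
\end{proof}

It is known that an MV investor can benefit from setting wealth aside, see \cite{mmrt} and \cite{cui}. The next result shows that a large MV insurer uses reinsurance for essentially nothing else.

\begin{corollary}\label{cor:disposal}
Suppose that $\nb(z)=o(z^{-3})$, and let $\bar X=\min(X^1(T),\bar x_T-K)$. If strategies $u$, one for each $T$, satisfy $U_\theta(X^u(T))\ge\Phi(T)-o(1)$, then $\Var(X^u(T)-\bar X)\to0$.
\end{corollary}

\begin{proof}
Since $\bar X=\bar x_T-K-\xi_+$ and $\theta\E\xi_+=1$, we have $U_\theta(\bar X)=V_\theta(X^1(T))\le\Phi(T)$ and $1-\theta(\bar X-\E\bar X)=\theta\xi_+$. Expanding the quadratic functional $U_\theta$ at $\bar X$ gives
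\[
U_\theta(X^u(T))=U_\theta(\bar X)+\theta\E[\xi_+(X^u(T)-\bar X)]-\frac\theta2\Var(X^u(T)-\bar X).
\]
The middle term equals $-\theta\E[\xi_+\Delta_T^q]$. It is at most $\theta\,\Gamma(T)$, which tends to zero.
\end{proof}

\section{Light tails}

We call $\nu$ non-arithmetic if it is not concentrated on $d\mathbb Z$ for any $d>0$.

\begin{theorem}\label{thm:light}
{\bf (light tails)} Suppose that $\nu$ is non-arithmetic and $\nb(z)=O(z^{-5})$. Then $A(\tau)=\int_\R D(\tau,y)\,dy$ increases to a limit $A\in(0,\infty)$ as $\tau\to\infty$. This limit depends only on $\nu$ and $m$, and for every $\theta>0$,
\[
G(T)\sim\frac{A}{2\sigma^2}\,\frac{\log T}{T}.
\]
\end{theorem}

The idea is that reinsurance is useful only when the insurer is close to its target shortly before $T$. The gain is then $\theta A/2$ times the local density of $M_T$ at $K$. That density is proportional to $1/\theta$, so $\theta$ cancels. Three lemmas make this precise. We write
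\[
\beta=\sqrt{\log T/(\sigma^2T)},
\]
and note that a finite third moment gives, by the Berry--Esseen theorem,
\begin{equation}\label{eq:conc}
\sup_yP(y\le M_t\le y+1)\le C/\sqrt t .
\end{equation}

\begin{lemma}\label{lem:local}
Suppose that $\nb(z)=O(z^{-\alpha})$ for some $\alpha>3$.
\begin{itemize}
\item[(a)] $K\sim\sigma\sqrt{T\log T}$, $w(T,K)=o(K)$, and $\theta P(M_T>K+1)\sim\beta$.
\item[(b)] $P(y\le K-M_t\le y+1)\le C\beta^2e^{2\beta|y|}$ for all $y\in\R$ and $t\in[T/2,T]$.
\item[(c)] Let $\nu$ be non-arithmetic, let $\tau\ge0$ be fixed, and let $g$ be continuous with compact support. Then $\theta\beta^{-2}\,\E g(K+k-M_{T-\tau})\to\int g(y)\,dy$, uniformly in $|k|\le1$.
\end{itemize}
\end{lemma}

The proof is in Appendix A. In the rest of this section $\nb(z)=O(z^{-5})$.

\begin{lemma}\label{lem:sandwich}
For $\tau\ge0$, the derivative $p_\tau=-\frac12\partial_yv(\tau,\cdot)$ exists. It is nonincreasing and $1$-Lipschitz, vanishes on $[m\tau,\infty)$, and tends to $\infty$ at $-\infty$. Let $g_\tau(s,y)=(\cP_s\cL p_\tau(y))_+$. Then for all $t\ge\tau$,
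\begin{equation}\label{eq:sandwich}
0\le D(t,y)-\E D(\tau,y-M_{t-\tau})\le2\int_0^{t-\tau}\E g_\tau(s,y-M_{t-\tau-s})\,ds .
\end{equation}
Moreover,
\begin{equation}\label{eq:env}
g_\tau(s,y)\le\frac{C_\tau1_{\{y\ge-C_\tau\}}}{(1+s+|y|)^3},\qquad
D(\tau,y)\le\frac{C_\tau}{(1+|y|)^3},\qquad \sup_yD(T,y)\le\frac{C}{\sqrt T}.
\end{equation}
\end{lemma}

\begin{proof}
The cost $\E(M_\tau+\Delta_\tau^q-y)_+^2$ is jointly convex in $(q,y)$, so $v(\tau,\cdot)$ is convex. For each $q$, the cost minus $y^2$ is concave in $y$, so $v(\tau,y)-y^2$ is concave. Hence $p_\tau$ exists and is nonincreasing and $1$-Lipschitz. The choice $q\equiv1$ shows that $v(\tau,y)=0$ for $y\ge m\tau$. For $y<-m\tau$, convexity and Jensen's inequality give $2p_\tau(y)(m\tau-y)\ge v(\tau,y)\ge y^2$. Therefore
\begin{equation}\label{eq:p}
-(y+m\tau)/4\le p_\tau(y)\le(m\tau-y)_+\qquad\text{for all }y .
\end{equation}

The dynamic programming principle states that
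\[
v(t,y)=\inf_q\E v(\tau,y-M_{t-\tau}-\Delta^q_{t-\tau}).
\]
One inequality follows by conditioning at time $t-\tau$. For the other we paste countably many nearly optimal strategies, which is possible because $v$ and all the costs are continuous in $y$. The middle term of \eqref{eq:sandwich} thus equals
\[
\sup_q\E\big[v(\tau,y-M_{t-\tau})-v(\tau,y-M_{t-\tau}-\Delta^q_{t-\tau})\big].
\]
This is nonnegative. By convexity it is at most $\sup_q\{-2\E[p_\tau(y-M_{t-\tau})\Delta^q_{t-\tau}]\}$, and \eqref{eq:ibp} gives \eqref{eq:sandwich}.

Since $\cP_s\cL p_\tau\le\sigma^2-m\cP_sp_\tau$, we have $g_\tau\le\sigma^2$. By \eqref{eq:p}, also $g_\tau(s,y)=0$ for $y\le-m\tau-4\sigma^2/m$. For the remaining $y$ put $x=\max(ms,y-m\tau)$. If $x<1$, then $s+|y|$ is bounded. If $x\ge1$, then $x\ge c_\tau(1+s+|y|)$, and \eqref{eq:exch}, \eqref{eq:p} and Lemma \ref{lem:tail}(a) give
\[
g_\tau(s,y)\le C_\tau s^{-1}\E[M_s^2;M_s>x]\le C_\tau x^{-3}.
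\]
This proves the first bound in \eqref{eq:env}.

Since $M_r\ge-\mu_0r$, \eqref{eq:lin} shows that $D(\tau,y)=0$ for $y\le-\sigma^2/m-\mu_0\tau$. For large $y$, Lemma \ref{lem:tail}(a) gives $D(\tau,y)\le w(\tau,y)\le C_\tau y^{-3}$. This proves the second bound.

For the third, use \eqref{eq:lin} and $\gamma_+=g_0$. By \eqref{eq:conc} and the first bound, the integrand is at most $CT^{-1/2}(1+s)^{-2}$ for $s\le T/2$. It is at most $CT^{-3}$ for $s>T/2$.
\end{proof}

The next lemma shows that the error in \eqref{eq:sandwich} is small when $\tau$ is large. No knowledge of the optimal strategy is needed.

\begin{lemma}\label{lem:error}
We have $\mathcal E(\tau):=\int_0^\infty\int_\R g_\tau(s,y)\,dy\,ds\to0$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
Write $p=p_\tau$ and $e_\tau(s)=\int g_\tau(s,y)\,dy$. By Jensen's inequality, $e_\tau(s)\le e_\tau(0)$. It is therefore enough to prove that $e_\tau(s)\le Cs^{-2}$ for $s\ge s_0$, with $C$ and $s_0$ independent of $\tau$, and that $e_\tau(0)\to0$. Both steps use the identity
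\begin{equation}\label{eq:shift}
\int_{y_0}^\infty[p(y-x)-p(y)]\,dy=\int_{y_0-x}^{y_0}p(y)\,dy\le x\,p(y_0-x),\qquad x\ge0 .
\end{equation}

\emph{Step 1.} Choose $s_0\ge1/m$ such that $P(0\le M_s\le ms/2)\ge1/3$ and $\E(M_s/s-m)_+\le m/12$ for $s\ge s_0$. For such $s$, \eqref{eq:exch} and the monotonicity of $p$ give
\[
\cP_s\cL p(y)\le\E\big[(M_s/s-m)_+\,(p(y-M_s)-p(y))\big]-\frac m{12}\,p(y).
\]
The expectation lies in $[0,\sigma^2]$. Hence $g_\tau(s,y)>0$ only if $y>y_0$, where $p(y_0)=12\sigma^2/m$. By \eqref{eq:shift} and Lemma \ref{lem:tail}(a),
\[
e_\tau(s)\le s^{-1}\E\big[M_s^2(12\sigma^2/m+M_s);\,M_s>ms\big]\le Cs^{-2}.
\]

\emph{Step 2.} The derivative of $D(\tau,\cdot)$ is Lipschitz uniformly in $\tau$, and $\sup_yD(\tau,y)\to0$. It follows that $\sup_y|p(y)-h(\tau,y)|\to0$. Let
\[
\omega_\tau(z)=\sup\{p(y-z)-p(y):\ p(y)\le\sigma^2/m\}\le z .
\]
For $a\ge1$, \eqref{eq:conc} and Markov's inequality give
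\[
h(\tau,y-z)-h(\tau,y)\le zP(M_\tau>y-z)\le z\Big(\frac{C(a+z)}{\sqrt\tau}+\frac{h(\tau,y)}a\Big).
\]
Letting $\tau\to\infty$ and then $a\to\infty$, we see that $\omega_\tau(z)\to0$ for each $z$. So $\bar\omega_\tau=\int z\,\omega_\tau(z)\,\nu(dz)$ tends to zero, and it is at most $\sigma^2$.

If $\cL p(y)>0$, then $p(y)<\sigma^2/m$, and consequently $p(y)<\bar\omega_\tau/m$. Choose $y_1$ with $p(y_1)=\bar\omega_\tau/m$. By \eqref{eq:shift} and dominated convergence,
\[
e_\tau(0)\le\int z^2p(y_1-z)\,\nu(dz)\le\int z^2\big(\bar\omega_\tau/m+\omega_\tau(z)\big)\nu(dz)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:light}]
Integrating \eqref{eq:sandwich} over $y$ shows that $A(\cdot)$ is nondecreasing and bounded by $2\mathcal E(0)<\infty$. It is positive for $\tau>0$, because $D(\tau,y)=w(\tau,y)>0$ for $y\ge m\tau$.

Fix $\tau$. We claim that, uniformly in $|k|\le1$,
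\begin{equation}\label{eq:limits}
\frac\theta{\beta^2}\int_0^{T-\tau}\E g_\tau(s,K+k-M_{T-\tau-s})\,ds\to\mathcal E(\tau),\qquad
\frac\theta{\beta^2}\,\E D(\tau,K+k-M_{T-\tau})\to A(\tau).
\end{equation}
For the first limit, split $g_\tau(s,y)$ by continuous cut-offs according to the size of $s+|y|$, and use \eqref{eq:env}. After division by $\beta^2$, the part with $s+|y|\ge n/\beta$ contributes at most
\[
C_\tau\beta^{-2}\int_0^\infty\max(s,n/\beta)^{-3}ds\le C_\tau n^{-2}.
\]
By Lemma \ref{lem:local}(b), the part with $n'\le s+|y|\le2n/\beta$ contributes at most $C_{\tau,n}/n'$. The part with $s+|y|\le2n'$ converges to its Lebesgue integral, by Lemma \ref{lem:local}(b),(c) and bounded convergence in $s$. Now let $T$, $n'$ and $n$ tend to infinity in this order. The second limit is proved in the same way, without the integral over $s$.

By \eqref{eq:sandwich} and \eqref{eq:limits}, every limit point of $\theta\beta^{-2}D(T,K+k)$ with $|k|\le1$ lies in $[A(\tau),A(\tau)+2\mathcal E(\tau)]$. Lemma \ref{lem:error} then gives
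\[
D(T,K+k)\sim A\beta^2/\theta\qquad\text{uniformly in }|k|\le1 .
\]

Finally, $F''(k)=\theta P(M_T>K+k)\ge(1-o(1))\beta$ for almost every $k\le1$, by Lemma \ref{lem:local}(a). Hence $F(k)\ge\beta/3$ for $|k|\ge1$, while $\sup_yD(T,y)=o(\beta)$ by \eqref{eq:env}. So only $|k|\le1$ matters in \eqref{eq:G}. Since $F\ge0$ and $F(0)=0$, we conclude that $G(T)\sim A\beta^2/2$.
\end{proof}

\section{Heavy tails}

In this section $\nb$ is regularly varying with index $-\alpha$, where $2<\alpha<5$. We use Karamata's theorem and Potter's bounds freely, see \cite{bgt}. For $0<y\le1$ let
\[
\Psi(y)=\sup_{0\le u<1}\frac{1-u^\alpha y^{2-\alpha}}{1-u},\qquad I_\alpha=\int_0^1\Psi(y)\,dy .
\]
Differentiation shows that for $y<1$ the supremum is attained at the unique $\hat u=\hat u(y)\in(0,1)$ with
\begin{equation}\label{eq:uhat}
\alpha\hat u^{\alpha-1}-(\alpha-1)\hat u^\alpha=y^{\alpha-2},\qquad\text{and that}\qquad\Psi(y)=\frac{\alpha}{\alpha-(\alpha-1)\hat u}.
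\end{equation}
Also $\Psi(1)=\alpha$, so $1\le\Psi\le\alpha$.

\begin{theorem}\label{thm:heavy}
{\bf (heavy tails)} Let $K^\sharp$ solve $\theta T\int(z-K^\sharp)_+\nu(dz)=1$. Then
\[
K\sim\max\big(\sigma\sqrt{T\log T},\,K^\sharp\big)\qquad\text{and}\qquad
G(T)\sim\frac{\theta I_\alpha}{(\alpha-1)(\alpha-2)\,m}\,K^3\nb(K).
\]
\end{theorem}

We measure the gain in units of $\Theta=KH/m$, where
\[
H=\int(z-K)_+^2\nu(dz)\sim c_\alpha K^2\nb(K),\qquad c_\alpha=\frac2{(\alpha-1)(\alpha-2)} .
\]
The theorem then says that $\sup J\sim I_\alpha\Theta$.

\begin{remark}
The constant has the following meaning. Over a final period of length of order $K$, the insurer spends its margin on reinsurance. When the margin is $yK$ and the retention is $u$, large claims create squared shortfall at rate $Hu^\alpha y^{2-\alpha}$ instead of $H$. Meanwhile the margin falls at rate $m(1-u)$. So $\Psi(y)H/m$ is the best saving per unit of margin spent.
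\end{remark}

The proof needs two lemmas. The first is derived from Nagaev's large deviation theorem in Appendix B.

\begin{lemma}\label{lem:rv}
\begin{itemize}
\item[(a)] $K\sim\max(\sigma\sqrt{T\log T},K^\sharp)$, and $F(\pm\eps K)\ge c_\eps K$ for each $\eps\in(0,1)$. If $\alpha<3$, then $K\sim K^\sharp$ and $\frac\theta2w(T,K)\sim K/(\alpha-2)$.
\item[(b)] For all $s$ and $y$, $\ \gamma(s,y)_+\le C(1+|y|)^2\,\nb(1+|y|)\,1_{\{y\ge-C,\ s\le C(1+|y|)\}}$.
\item[(c)] Let $\delta=\delta_T\to0$ and fix $n>0$. Uniformly in $|y-K|\le\delta K$, we have $w(nK/m,y)\sim n\Theta$. If $n\ge4$, then uniformly in such $y$ and in $\sqrt K\le s\le T$,
\[
2\gamma(s,y)\le H\big[\alpha-(\alpha-2)\min(ms/K,\,n)+o(1)\big].
\]
\end{itemize}
\end{lemma}

Part (b) implies that
\begin{equation}\label{eq:bulk}
(\gamma_t)_+\le CH\,1_{\{T-t\le CK\}}\qquad\text{on }\{|M_t|\le K/2\}.
\end{equation}

\begin{lemma}\label{lem:rare}
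We have $\E\int_0^T(\gamma_t)_+1_{\{|M_t|>K/2\}}dt=o(\Theta)$, $\ \Gamma(T)=O(\Theta)$, and $\sup_yD(T,y)=o(K)$.
\end{lemma}

\begin{proof}
Let $y_t=K-M_t$, and split the integral according to $x\le1+|y_t|<2x$, where $x=1,2,4,\dots$. By Lemma \ref{lem:rv}(b), each piece is at most $Cx^3\nb(x)$ times the supremum of the probability of the corresponding event over times $t\in[0,T]$ with $T-t\le Cx$.

If $M_t<-K/2$, then $x\ge3K/4$, and Chebyshev's inequality bounds the probability by $CT/x^2$. These pieces sum to $O(TK\nb(K))$, which is $o(\Theta)$ because $T=o(K^2)$.

If $M_t>K/2$, only the $O(\log T)$ values $x\le K$ contribute. Suppose first that $\alpha\le3$, or that $\alpha>3$ and $x\ge1/\beta$. Then $x^3\nb(x)\le\Theta T^{o(1)}$, and the probability is $O(T^{-c})$ by Lemma \ref{lem:tail}(d). So these pieces sum to $o(\Theta)$. Suppose next that $\alpha>3$ and $x<1/\beta$. Then the probability is at most $C\beta^2x$ by Lemma \ref{lem:local}(b), and these pieces sum to at most $T^{-1+(4-\alpha)_+/2+o(1)}$. This is $o(\Theta)$, since $\Theta=T^{(3-\alpha)/2+o(1)}$ and $\alpha<5$.

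This proves the first claim, and the second follows with \eqref{eq:bulk}. By \eqref{eq:lin} and Lemma \ref{lem:rv}(b),
\[
\sup_yD(T,y)\le C\int_0^T(1+s)^2\nb(1+s)\,ds=T^{(3-\alpha)_++o(1)}.
\]
This is $o(K)$, because $K\ge T^{1/(\alpha-1)+o(1)}$ and $(3-\alpha)(\alpha-1)<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
Steps 1--3 give the upper bound and Step 4 gives the lower bound.

\emph{Step 1: localization.} Fix $n\ge4$ and $\eps\in(0,1)$. Constants in Steps 1--3 may depend on both. Since $J(0,0)=0$, we can choose for each $T$ a pair $(q,k)$ such that $J=J(q,k)$ is nonnegative and within $o(\Theta)$ of the supremum. By \eqref{eq:G} and Lemma \ref{lem:rare}, $F(k)=o(K)$. Hence $k=o(K)$ by Lemma \ref{lem:rv}(a).

Choose $\delta=\delta_T\to0$ with $|k|\le\delta K$ and $\delta^2K^2/T\to\infty$. Write $\Delta=\Delta^q$ and
\[
a_t=\frac mK\int_0^tq_s\,ds,\qquad r_t=\frac{m(T-t)}K,\qquad t_0=T-\frac{nK}m .
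\]
With $\inf\emptyset=\infty$, let
\[
\zeta=\inf\Big\{t\le T:\ |M_t|>\delta K\ \text{ or }\ \Big|\int_0^tq\,dM\Big|>\delta K\ \text{ or }\ a_t>1+4\delta\Big\}.
\]
We claim that $P(\zeta=\infty)\to1$. By Doob's inequality, the first two alternatives have probability $o(1)$. If neither of them occurs on $[0,T]$ but $a_T>1+4\delta$, then $\xi<0$ and $\xi+\Delta_T-k\ge\delta K$. In that case $B(\xi,\Delta_T-k)\ge\delta^2K^2$. But $J\ge0$ gives
\[
\E B(\xi,\Delta_T-k)\le2\Gamma(T)=O(\Theta)=o(T),
\]
and the claim follows.

\emph{Step 2: the cost of a large claim.} Let $\Omega_1$ be the event that $t_0<\zeta\le T$ and a claim of size $z>\eps K$ occurs at time $\zeta$. Let $\hat q$ equal $q$, except that $\hat q=0$ after $\zeta$ on $\Omega_1$. Then $\hat q$ is predictable and $\Delta_T-\Delta_T^{\hat q}=1_{\Omega_1}(\Delta_T-\Delta_\zeta)$. Dropping $B\ge0$ outside $\Omega_1$ in \eqref{eq:J}, we get
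\begin{equation}\label{eq:split}
J\le2\E\int_0^T\hat q_t\gamma_t\,dt-\E\big[(\xi+\Delta_T-k)_+^2-\xi_+^2-2\xi_+(\Delta_\zeta-k);\ \Omega_1\big].
\end{equation}

Condition on $\mathcal F_\zeta$ and work on $\Omega_1$. The increment $M_T-M_\zeta$ has mean zero and variance at most $CK$, and $\Delta_T-\Delta_\zeta$ has nonnegative mean. We apply Jensen's inequality to the first term in the bracket, and $B(x,d)\le d^2$ to the second. The conditional expectation of the bracket is then at least
\[
B(M_\zeta-K,\Delta_\zeta-k)-CK-C\sqrt K\,|\Delta_\zeta-k| .
\]
Here $M_\zeta=z+O(\delta K)$ and $\Delta_\zeta-k=a_\zeta K-q_\zeta z+O(\delta K)$. So the last display is at least
\[
B(z-K,a_\zeta K-q_\zeta z)-o(1)K(K+z).
\]

Once $2\delta<\eps$, a claim above $\eps K$ at a time $t\le\zeta$ forces $t=\zeta$. By the compensation formula, the last expectation in \eqref{eq:split} is therefore at least
\[
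\E\int_{t_0}^T1_{\{t\le\zeta\}}\int_{z>\eps K}B(z-K,a_tK-q_tz)\,\nu(dz)\,dt-o(\Theta)
=H\,\E\int_{t_0}^T1_{\{t\le\zeta\}}\widehat B(a_t,q_t)\,dt+o(\Theta),
\]
where
\[
\widehat B(a,q)=\frac1{c_\alpha}\int_\eps^\infty B(z-1,a-qz)\,\alpha z^{-\alpha-1}dz\ge0 .
\]
The equality holds by regular variation, since $B$ is homogeneous of degree $2$. The convergence is uniform in $(a,q)\in[0,2]\times[0,1]$ by equicontinuity.

To bound $\widehat B$, put $u=1-q$ and $y=\max(1-a,\eps)$. Then
\[
B(z-1,a-qz)\ge(uz-y)_+^2-(z-1)_+^2-2(z-1)_+(a-qz),
\]
and the right side vanishes for $z\le\eps$. Integrating it gives
\begin{equation}\label{eq:Bhat}
\widehat B(a,q)\ge u^\alpha y^{2-\alpha}-1-(\alpha-2)a+\alpha q\ge-q\Psi(y)-(\alpha-2)a+\alpha q .
\end{equation}

\emph{Step 3: the deterministic problem.} Consider the first term in \eqref{eq:split}. By Lemma \ref{lem:rare} and \eqref{eq:bulk}, the times $t>\zeta$ contribute at most $o(\Theta)+C\Theta P(\zeta\le T)=o(\Theta)$. The times $t<\zeta$ with $T-t<\sqrt K$ contribute at most $CH\sqrt K=o(\Theta)$. For the remaining times we use Lemma \ref{lem:rv}(c). Its error term contributes $o(\Theta)$ because $\int_0^{T\wedge\zeta}q\,dt\le2K/m$.

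After division by $\Theta$, the resulting time integrals and the one from Step 2 are bounded. We may therefore restrict them to $\{\zeta=\infty\}$. This gives
\begin{equation}\label{eq:Xi}
0\le J/\Theta\le\E[\Xi;\zeta=\infty]+o(1),
\end{equation}
where
\[
\Xi=\big(\alpha-(\alpha-2)n\big)a_{t_0}+\int_{t_0}^T\big(\alpha-(\alpha-2)r_t\big)\,da_t-\frac mK\int_{t_0}^T\widehat B(a_t,q_t)\,dt .
\]

On $\{\zeta=\infty\}$ we bound $\Xi$ in two ways. First, $\widehat B\ge0$ gives $\Xi\le2\alpha-(\alpha-2)na_{t_0}$. By \eqref{eq:Xi},
\[
\E[a_{t_0};\zeta=\infty]\le\frac{2\alpha}{(\alpha-2)n}+o(1).
\]
Second, insert \eqref{eq:Bhat} and the identity $\frac mK\int_{t_0}^Ta_t\,dt=na_{t_0}+\int_{t_0}^Tr_t\,da_t$. All terms containing $n$ or $r_t$ cancel, and we are left with
\[
\Xi\le\alpha a_{t_0}+\int_{t_0}^T\Psi\big(\max(1-a_t,\eps)\big)\,da_t\le\alpha a_{t_0}+I_\alpha+\alpha(\eps+4\delta).
\]
Hence
\[
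\limsup_{T\to\infty}J/\Theta\le I_\alpha+\alpha\eps+\frac{2\alpha^2}{(\alpha-2)n}.
\]
Letting $n\to\infty$ and $\eps\to0$ proves the upper bound.

\emph{Step 4: a strategy that attains the bound.} Fix $\eta,\eps\in(0,1)$. By \eqref{eq:uhat}, $1-y^{\alpha-2}\le\frac12\alpha(\alpha-1)(1-\hat u(y))^2$. So
\[
n=\int_\eta^1\frac{dy}{1-\hat u(y)}
\]
is finite. Let $t_0=T-nK/m$. For $t\in[t_0,T]$ define the deterministic functions $y_t$ and $\bar u_t$ by
\[
\int_{y_t}^1\frac{dy}{1-\hat u(y)}=\frac{m(t-t_0)}K,\qquad\bar u_t=\hat u(y_t),
\]
with $\hat u(1)=1$. Then $m\int_{t_0}^t(1-\bar u_s)\,ds=K(1-y_t)$ and $y_T=\eta$.

Let $\delta\to0$ with $\delta^2K^2/T\to\infty$, so that $P(|M_{t_0}|\le\delta K)\to1$. On this event, use the retention $\bar u$ from $t_0$ up to and including the first later claim above $\eps K$. Use $u=1$ at all other times and off the event. We condition on $\mathcal F_{t_0}$ and work on the event. Without reinsurance, the expected squared shortfall over $K$ is $(n+o(1))\Theta$, by Lemma \ref{lem:rv}(c). We now estimate it under the strategy.

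Let $W_t$ be the integral of $\bar u$ over $(t_0,t]$ against the compensated claims of size at most $\eps K$. If no larger claim occurs after $t_0$, then $M_T+\Delta_T^q-K\le W_T-\eta K/2$. Rosenthal's inequality gives
\[
\E(W_T-\eta K/2)_+^2\le\frac{\E W_T^{10}}{(\eta K/2)^8}\le\frac{C_\eta}{K^8}\Big(K^5+K\int_{z\le\eps K}z^{10}\nu(dz)\Big)\le\big(C_\eta\eps^{10-\alpha}+o(1)\big)\Theta .
\]
If the first larger claim occurs at time $t$ and has size $z$, then
\[
M_T+\Delta_T^q-K\le\bar u_tz-Ky_t+(M_{t_0}+W_t+M_T-M_t).
\]
The term in parentheses has conditional $L^2$ norm $o(K)$, uniformly in $t$ and $z$. This case therefore contributes at most
\[
\int_{t_0}^T\int_{z>\eps K}\big((\bar u_tz-Ky_t)_++o(K)\big)^2\nu(dz)\,dt\le H\int_{t_0}^T\bar u_t^\alpha y_t^{2-\alpha}dt+o(\Theta).
\]
Subtracting the two contributions from $(n+o(1))\Theta$ and changing variables from $t$ to $y_t$, we obtain
\[
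\liminf_{T\to\infty}\frac{D(T,K)}\Theta\ge\int_\eta^1\Psi(y)\,dy-C_\eta\eps^{10-\alpha}.
\]
Let $\eps\to0$ and then $\eta\to0$, and recall that $G(T)\ge\frac\theta2D(T,K)$.
\end{proof}

We can now say what replaces \eqref{eq:uncapped} when new business is excluded.

\begin{corollary}\label{cor:value}
For any $\nu$ with $\nb(z)=O(z^{-\alpha})$ for some $\alpha>3$,
\[
\Phi(T)=x_0+\kappa\mu_0T-(1+o(1))\,\sigma\sqrt{T\log T}.
\]
If instead $\nb$ is regularly varying with index $-\alpha$ and $2<\alpha<3$, then
\[
\Phi(T)=x_0+\kappa\mu_0T-(1+o(1))\,\frac{\alpha-1}{\alpha-2}\,K^\sharp,\qquad K^\sharp=T^{1/(\alpha-1)+o(1)}.
\]
The same formulas hold for the optimal MV value.
\end{corollary}

\begin{proof}
By \eqref{eq:rep}, $\Phi(T)=\bar x_T-K-\frac\theta2w(T,K)-\frac1{2\theta}+G(T)$. In the first case apply Theorem \ref{thm:crit} and Lemma \ref{lem:local}(a). In the second apply Theorem \ref{thm:heavy}, which gives $G(T)=o(K)$, and Lemma \ref{lem:rv}(a). The last sentence follows from Proposition \ref{prop:mv}.
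\end{proof}

\section{Example}

\begin{example}
Let claims arrive at rate $\lambda$ and have Pareto sizes, so that $\nb(z)=\lambda(1+z)^{-\alpha}$ with $\alpha>2$. Then $m=\kappa_r\lambda/(\alpha-1)$ and $K^\sharp\sim(\theta\lambda T/(\alpha-1))^{1/(\alpha-1)}$. Theorems \ref{thm:light} and \ref{thm:heavy} give
\[
G(T)\sim
\begin{cases}
\dfrac{\theta I_\alpha}{(\alpha-2)\kappa_r}\Big(\dfrac{\theta\lambda T}{\alpha-1}\Big)^{(3-\alpha)/(\alpha-1)},&2<\alpha<3,\\[3mm]
\dfrac{\theta I_3}{\kappa_r},&\alpha=3,\\[3mm]
\dfrac{\theta I_\alpha}{(\alpha-2)\kappa_r}\,(\sigma^2T\log T)^{-(\alpha-3)/2},&3<\alpha<5,\\[3mm]
\dfrac{A}{2\sigma^2}\,\dfrac{\log T}T,&\alpha\ge5 .
\end{cases}
\]
In all four cases the MV gain is asymptotic to $\theta\sigma^2T/2$.

At $\alpha=3$, equation \eqref{eq:uhat} reads $y=3\hat u^2-2\hat u^3$, and
\[
I_3=\int_0^1\frac{18u(1-u)}{3-2u}\,du=9-\frac{27}4\log3\approx1.584 .
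\]
With $\theta=2$ and $\kappa_r=0.15$, the values used by \cite{lgt}, the gain converges to about $21.1$, whatever the claim rate.
\end{example}

\section{Conclusion}

The MV and MMV criteria lead to the same optimal value in the Cram\'er-Lundberg model, but to very different prices for access to proportional reinsurance. The MV price grows linearly with the size of the portfolio, because reinsurance lets the insurer dispose of high profits that count as variance. The MMV price tends to zero exactly when the claim tail is $o(z^{-3})$. For a tail index below $5$, it comes from protection against one large claim during a long final period. For lighter tails, it comes from the rare event that the insurer ends close to its target.

The constant $A$ is identified here as a monotone limit, and we have no closed form for it. We have also not treated investment or non-proportional treaties, for which the critical indices may be different.

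\begin{appendices}

\section{Proof of Lemma \ref{lem:local}}

We use truncation and Cram\'er's exponential tilting. Part (c) follows the Fourier proof of the local limit theorem in \citet[Chapter 10]{breiman}.

\emph{Truncation.} Let $\ell=1/\beta$, and let $M'$ be the compensated sum of the claims of size at most $\ell$. Since $\alpha>3$,
\begin{equation}\label{eq:trunc}
T\nb(\ell)=O(T^{-1/2-c}),\qquad T\int_{z>\ell}z\,\nu(dz)\to0,\qquad T\int_{z>\ell}z^2\nu(dz)=o(\sqrt T).
\end{equation}
In particular $\E|M_T-M_T'|\to0$, so $\theta\E(M_T'-K)_+\to1$.

If no claim exceeds $\ell$, then $M_t$ and $M_t'$ differ by a deterministic $o(1)$. The opposite event has probability $o(\beta)$. Moreover $M'$ is independent of the large claims and satisfies \eqref{eq:conc}. So for $t\in[T/2,T]$, the probability that some claim exceeds $\ell$ and $M_t$ lies in a given unit interval is $O(T^{-1-c})=o(\beta^2)$. It is therefore enough to prove the probability estimates of the lemma for $M'$, allowing bounded shifts.

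\emph{Tilting.} Let $\psi(\rho)=\int_{z\le\ell}(e^{\rho z}-1-\rho z)\,\nu(dz)$. For $0\le\rho\le2\beta$, let $P^\rho$ have density $\exp(\rho M_T'-T\psi(\rho))$. Under $P^\rho$, the jumps of $M'$ have L\'evy measure $e^{\rho z}1_{\{z\le\ell\}}\nu(dz)\le e^2\nu(dz)$. Hence $\psi''(\rho)\to\sigma^2$ uniformly in $\rho$, and the Berry--Esseen error for $M_t'$ under $P^\rho$ is at most $C/\sqrt t$.

For $x\in[\frac12\sigma^2\beta T,\frac32\sigma^2\beta T]$, choose $\rho$ with $T\psi'(\rho)=x$ and put $R=\rho x-T\psi(\rho)$. Then $\rho\sim x/(\sigma^2T)$ and $R\sim x^2/(2\sigma^2T)$. Write $Z=M_T'-x$. For $j=0,1,2$,
\begin{equation}\label{eq:tilt}
\E[Z^j;Z>0]=e^{-R}\,\E^\rho[Z^je^{-\rho Z};Z>0]\sim\frac{j!\,e^{-R}}{\rho^{j+1}\sigma\sqrt{2\pi T}} .
\end{equation}
Indeed, the normal approximation gives the right side because $\rho\sqrt T\to\infty$. The function $z^je^{-\rho z}1_{\{z>0\}}$ has total variation $O(\rho^{-j})$, so the relative error of that approximation is $O(\rho)$. For $j=0$, the same argument applies to $\{Z>k\}$ with bounded $k$.

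(a) At $x=r\sigma\sqrt{T\log T}$ and $j=1$, the right side of \eqref{eq:tilt} is $T^{(1-r^2)/2+o(1)}$. Hence $K\sim\sigma\sqrt{T\log T}$. From now on take $x=K$. Then $\rho\sim\beta$, and the case $j=1$ gives
\begin{equation}\label{eq:norm}
\frac{e^{-R}}{\sigma\sqrt{2\pi T}}\sim\frac{\beta^2}\theta .
\end{equation}
The case $j=0$ now gives $\theta P(M_T>K+1)\sim\beta$. The case $j=2$ and \eqref{eq:trunc} give $w(T,K)=O(1/\beta)+o(\sqrt T)=o(K)$.

(b) For $t\le T$,
\begin{equation}\label{eq:dens}
P(K-M_t'\in dy)=e^{-R-(T-t)\psi(\rho)+\rho y}\,P^\rho(K-M_t'\in dy).
\end{equation}
For $t\ge T/2$, the law of $K-M_t'$ under $P^\rho$ gives mass at most $C/\sqrt T$ to each unit interval. Since $\psi\ge0$, the claim follows from \eqref{eq:norm}.

(c) Under $P^\rho$, the variable $Y=K-M'_{T-\tau}$ has mean $\tau K/T\to0$, and $Y/\sqrt T$ converges in law to $N(0,\sigma^2)$. Its characteristic function satisfies
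\[
|\E^\rho e^{i\omega Y}|\le\exp\Big(-(T-\tau)\int_{z\le\ell}(1-\cos\omega z)\,\nu(dz)\Big).
\]
Since $\nu$ is non-arithmetic, this is at most $e^{-cT\omega^2}$ on any fixed compact set of $\omega$. Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give
\[
\sigma\sqrt{2\pi T}\,\E^\rho f(Y)\to\int f(y)\,dy .
\]
There is a strictly positive $f_0$ of this kind, for instance a sum of two Fej\'er kernels with incommensurable periods. Apply the last limit to $f_0(y)e^{i\omega y}$ for each $\omega$. By L\'evy's continuity theorem, $\sigma\sqrt{2\pi T}\,P^\rho(Y\in dy)$ converges vaguely to Lebesgue measure. Together with \eqref{eq:norm} and \eqref{eq:dens}, this proves the claim for $k=0$. Bounded shifts are covered by the uniform continuity of $g$. \hfill$\square$

\section{Proof of Lemma \ref{lem:rv}}

We use the following theorem of \cite{nagaev}, see also \citet[Theorem 2.1]{peligrad}. Let $S_n$ be the partial sums of i.i.d.\ centered variables with variance $\sigma^2$. Suppose that they have a finite absolute moment of some order above $2$, and a regularly varying right tail of index $-\alpha<-2$. Then, with $Z$ standard normal,
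\[
P(S_n>x)\sim P(\sigma\sqrt nZ>x)+nP(S_1>x)\qquad\text{as }n\to\infty,\text{ uniformly in }x\ge\sigma\sqrt n .
\]

The variable $M_1$ is bounded below, and $P(M_1>x)\sim\nb(x)$ by \cite{egv}. For $n=\lfloor s\rfloor$ we have $M_n-\mu_0\le M_s\le M_{n+1}+\mu_0$. These shifts do not affect the Gaussian term asymptotically when $x\le s^{0.6}$, and that term is negligible for larger $x$. So the theorem extends to real times. Integrating it over $x$ gives, as $s\to\infty$ and uniformly in $y\ge2\sigma\sqrt s$,
\begin{equation}\label{eq:nagaev}
h(s,y)\sim h^\circ(s,y)+sH_1(y),\qquad w(s,y)\sim w^\circ(s,y)+sH_2(y).
\end{equation}
Here $h^\circ$ and $w^\circ$ are defined like $h$ and $w$ with $\sigma\sqrt sZ$ in place of $M_s$, and $H_j(y)=\int(z-y)_+^j\nu(dz)$. We also have
\begin{equation}\label{eq:ratios}
w^\circ(s,y)\le C\sqrt s\,h^\circ(s,y)\quad(y\ge0),\qquad 2yH_1(y)\sim(\alpha-2)H_2(y)\quad(y\to\infty).
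\end{equation}

(a) Let $\bar K=\max(\sigma\sqrt{T\log T},K^\sharp)$. For $r>0$,
\[
h^\circ(T,r\sigma\sqrt{T\log T})=T^{(1-r^2)/2+o(1)},\qquad\theta TH_1(rK^\sharp)\to r^{1-\alpha}.
\]
By \eqref{eq:nagaev}, $\limsup\theta h(T,r\bar K)\le r^{1-\alpha}<1$ for $r>1$, and $\liminf\theta h(T,r\bar K)\ge r^{1-\alpha}>1$ for $r<1$. Hence $K\sim\bar K$. Since $F'(k)=1-\theta h(T,K+k)$, the bound on $F$ follows as well.

If $\alpha<3$, then $K\sim K^\sharp\ge T^{1/2+c}$, so $w^\circ(T,K)$ is negligible. By \eqref{eq:ratios}, $\frac\theta2w(T,K)\sim\frac\theta2TH_2(K)\sim K/(\alpha-2)$.

(b) Lemma \ref{lem:tail}(b) and Karamata's theorem give the bound on the size of $\gamma_+$ and the restriction $y\ge-C$. For the restriction on $s$, we claim that
\[
w(s,y)\le C(|y|+\sqrt s)\,h(s,y)\qquad\text{for large $s$ and }y\ge-\sigma^2/m .
\]
For $y\ge2\sigma\sqrt s$ this follows from \eqref{eq:nagaev} and \eqref{eq:ratios}. For smaller $y$ we have $w\le Cs$ and $h\ge c\sqrt s$. By \eqref{eq:gamma}, $s\gamma\le(C|y|+C\sqrt s-ms)h$. This is nonpositive when $s\ge C(1+|y|)$ with $C$ large enough.

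(c) Let $r=ms/K$ and $|y-K|\le\delta K$. Since $T=o(K^2)$, \eqref{eq:nagaev} applies for all $s\in[\sqrt K,T]$. If $r\le n$, the Gaussian terms are $O(e^{-cK})$. Then
\[
w(s,y)\sim sH,\qquad 2Kh(s,y)\sim(\alpha-2)sH .
\]
This gives the claim about $w$. By \eqref{eq:gamma} it also gives
\[
2\gamma(s,y)=H\big[2+(\alpha-2)(1-r)+o(1)\big]=H\big[\alpha-(\alpha-2)r+o(1)\big].
\]
If $r>n\ge4$, then $ms-y\ge ms/2$. By \eqref{eq:ratios}, the Gaussian terms then make a nonpositive contribution to $w-(ms-y)h$. Dropping them and using $ms-y\ge nK-y$, we obtain
\[
2\gamma(s,y)\le(2+o(1))H_2(y)-(2-o(1))(nK-y)H_1(y)=H\big[\alpha-(\alpha-2)n+o(1)\big].
\]
\hfill$\square$

\end{appendices}

\end{document}
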